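\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}

\title{Confusable Sets Are Orbits: A Short Proof\\ for Expand-and-Randomize Secure Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the expand-and-randomize scheme of Zhao and Sun, in which two parties each send one message so that a third party learns a function of their inputs and nothing more. The scheme rests on two structure theorems, which describe the \emph{confusable sets} of a finite field and of the integers modulo $n$. We prove both theorems at full strength by one short argument: the sets they list are the \emph{orbits} of the group from which the randomizer is drawn. For the integers modulo $n$, a single identity on remainders replaces the subgroup projection lemma and the multiset counting of the original proof. The orbit description holds over every finite ring with identity, and it accounts for all confusable sets there.
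\end{abstract}

\section{Introduction}
Secure computation asks how a function of private inputs can be revealed while everything else about the inputs stays hidden. A basic setting for this question is the minimal model of Feige, Kilian, and Naor \cite{FKN}, also called private simultaneous messages \cite{IK97}. Alice and Bob hold inputs $W_1$ and $W_2$ and share some randomness. Each sends one message to Carol, who must learn $f(W_1,W_2)$ and nothing else.

Zhao and Sun \cite{ZS} gave an algebraic family of codes for this model. The inputs are embedded in a finite field $\F_q$ or in the ring $\Z_n$, and Carol is shown their sum multiplied by a random element $\gamma$. The method needs a partition of the field or ring into \emph{confusable sets}, on each of which multiplication by $\gamma$ turns every element into a uniformly random one. The main results of \cite{ZS} construct such partitions for $\F_q$ (Theorem~2 there) and for $\Z_n$ (Theorem~3 there), and turn them into secure codes (Theorem~1 there).\footnote{All numbering and comparisons refer to the arXiv version of \cite{ZS}. We have not consulted the journal version. Our Theorems \ref{thm:scheme}--\ref{thm:ring} carry the same numbers as the originals.}

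Most of the work lies in the theorem for $\Z_n$, where zero divisors allow different values of $\gamma$ to give the same product $\gamma s$. The original proof divides $s$ by $d=\gcd(s,n)$ and moves to the ring $\Z_{n/d}$, where $s/d$ is invertible. It then needs a projection lemma, which says that the range of $\gamma$ reduces to a subgroup and covers every element of that subgroup equally often. Finally, it carries a multiset of cosets back to $\Z_n$. We know of no other written proof of this theorem.

The contribution of this note is a proof in which the distribution of $\gamma s$ is found without changing the modulus. To see the idea, let $\gamma$ be uniform over the group $G=\{1,5,7,11\}$ in $\Z_{12}$, and consider the products of $\gamma$ with three zero divisors.
\[
\begin{array}{c|cccc}
\gamma & 1 & 5 & 7 & 11\\ \hline
\gamma\times 2 & 2 & 10 & 2 & 10\\
\gamma\times 3 & 3 & 3 & 9 & 9\\
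\gamma\times 4 & 4 & 8 & 4 & 8
\end{array}
\]
Why must $2$ and $10$ be equally frequent in the first row? Since $10=5\times 2$, multiplying $\gamma$ by $5$ matches the columns that show $2$ with the columns that show $10$. The multiplier $7$ does the same for the second row, and $5$ for the third. Only the multiplier has to be invertible. We never cancel $s$, so zero divisors need no special treatment.

In general, $\gamma s$ is uniform over the orbit $Gs=\{hs : h\in G\}$. It remains to recognize the sets listed in \cite{ZS} as orbits. Over $\F_q$ this can be read off from their definition. Over $\Z_n$ it is the identity $d\,(x \bmod n/d)=dx \bmod n$.

The tools are classical, and we claim only their use to simplify these theorems. Lemma~\ref{lemma:orbit} below is the argument behind the orbit--stabilizer theorem \cite[Section 4.1]{DF}, and re-randomizing a point within its orbit is standard in cryptography (see, e.g., \cite{ADMP}). Orbits of unit groups in finite commutative rings underlie cyclotomic schemes \cite{EP}, and orbits in $\Z_n$ also appear in the study of Ramanujan sums \cite{FGK}. In secure computation, the prime field prototypes of the scheme are in \cite{FKN}, and the quadratic residue case is developed in \cite{SESN}. Eriguchi and Shinagawa \cite{ES} consider codes of the same form, with a subgroup of units modulo an integer, under the name of additive protocols. Closest in viewpoint is the work of Hiwatashi and Eriguchi \cite{HE}, who use permutation groups to characterize the functions that have a code whose messages lie in the input domains. The proofs of our theorems use no result from these works or from \cite{ZS}.

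\section{Problem Statement}
A public function $f$ is defined on pairs $(W_1,W_2)$ from a product of two finite sets. Alice and Bob share a random variable $Z$ that is independent of the inputs. Alice computes a codeword $X_1$ from $(W_1,Z)$, Bob computes a codeword $X_2$ from $(W_2,Z)$, and Carol sees only $(X_1,X_2)$. There are two requirements.
\begin{itemize}
\item \emph{Correctness:} $f(W_1,W_2)$ is determined by $(X_1,X_2)$.
\item \emph{Security:} input pairs with the same value of $f$ induce the same distribution of $(X_1,X_2)$.
\end{itemize}
The second requirement is the same as asking that $I(X_1,X_2;W_1,W_2\mid f(W_1,W_2))=0$ under every input distribution.

\section{The Main Coding Scheme}
Throughout, $R$ is a finite ring with identity, not necessarily commutative, and $R^\times$ is its group of invertible elements. The next two definitions are those of \cite{ZS}, where $R$ is $\F_q$ or $\Z_n$.

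\begin{definition}[Confusable Sets and Randomizer]\label{def:conf}
Let $\gamma$ be uniform over a nonempty set $\cS^*\subseteq R$. The blocks of a partition of $R$ are \emph{confusable sets} with \emph{randomizer} $\gamma$ if, for every $s\in R$, the product $\gamma s$ is uniform over the block that contains $s$.
\end{definition}

\begin{definition}[Feasible Expanded Function]\label{def:feas}
Fix confusable sets and injective maps $W_1\mapsto\tilde W_1\in R$ and $W_2\mapsto \tilde W_2\in R$. The sum $\tilde W_1+\tilde W_2$ is a \emph{feasible expanded function} for $f$ if two input pairs have the same value of $f$ exactly when their sums lie in the same confusable set.
\end{definition}

We first recall how these objects give a code. The proof is the original one, condensed into one formula.

\begin{theorem}\label{thm:scheme}
Suppose $f$ has a feasible expanded function over $R$ with randomizer $\gamma$. Let $z$ be uniform over $R$ and independent of $\gamma$, and let $Z=(\gamma,z)$. Then the code
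\[
X_1=\gamma\tilde W_1+z,\qquad X_2=\gamma\tilde W_2-z,
\]
which uses one symbol of $R$ per sender, is correct and secure.
\end{theorem}

\begin{proof}
Fix the inputs, and let $\cS$ be the confusable set containing $s=\tilde W_1+\tilde W_2$. Since $z$ is uniform given $\gamma$,
\begin{equation}\label{eq:law}
\Pr(X_1=x_1,X_2=x_2)=\Pr(\gamma s=x_1+x_2,\ z=\gamma\tilde W_2-x_2)=\frac{\Pr(\gamma s=x_1+x_2)}{|R|}.
\end{equation}
Hence $(X_1,X_2)$ is uniform over the pairs whose sum lies in $\cS$. Carol reads off $\cS$, which determines the value of $f$. That value in turn determines $\cS$, and so the distribution of $(X_1,X_2)$.
\end{proof}

Both structure theorems will follow from the next lemma. Its short proof is given in Section~\ref{sec:orbit}.

\begin{lemma}\label{lemma:orbit}
Let $\gamma$ be uniform over a subgroup $G$ of $R^\times$. Then the distinct orbits $Gs=\{hs:h\in G\}$, $s\in R$, are confusable sets with randomizer $\gamma$.
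\end{lemma}

\subsection{Finite field}

\begin{theorem}[Zhao and Sun]\label{thm:field}
Let $g$ be a primitive element of $\F_q$, and let $q-1=bd$ with positive integers $b,d$. Let $\gamma$ be uniform over $G=\{g^{jd}:0\le j<b\}$. Then
\[
\cS_0=\{0\},\qquad \cS_i=\{g^{jd+i-1}:0\le j<b\},\quad 1\le i\le d,
\]
are confusable sets with randomizer $\gamma$.
\end{theorem}

\begin{example}
In $\F_{13}$, take $g=2$ and $d=4$, so that $G=\{1,3,9\}$. The sets other than $\{0\}$ are $G$, $G\times2=\{2,6,5\}$, $G\times4=\{4,12,10\}$, and $G\times 8=\{8,11,7\}$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:field}]
$G$ is the subgroup generated by $g^d$, and the listed sets are the orbits $\cS_0=G0$ and $\cS_i=Gg^{i-1}$. Every orbit is listed exactly once, because each exponent in $\{0,\dots,q-2\}$ is uniquely of the form $jd+i-1$ with $i,j$ in the given ranges. Now apply Lemma~\ref{lemma:orbit}.
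\end{proof}

\subsection{Ring of integers modulo $n$}
Let $n\ge2$, write $\Z_n=\{0,\dots,n-1\}$, and fix a subgroup $G_n$ of $\Z_n^\times$. For a divisor $m>1$ of $n$, put $G_m=\{h\bmod m:h\in G_n\}$. This is a subgroup of $\Z_m^\times$, being the image of $G_n$ under the reduction homomorphism. (We need this fact only to justify the word ``coset'' below.)

\begin{definition}[Scaled Cosets]
Let $d<n$ be a divisor of $n$, and put $m=n/d$. Following \cite{ZS}, we write $\Z_n^{(d)}/G_{n/d}$ for the family of sets
\[
d\times(G_m a),\qquad a\in\Z_m^\times.
\]
Here the coset $G_ma$ is formed in $\Z_m$, and its elements are then multiplied by $d$ as integers.
\end{definition}

\begin{theorem}[Zhao and Sun]\label{thm:ring}
Let $n\ge 2$, let $G_n$ be any subgroup of $\Z_n^\times$, and let $\gamma$ be uniform over $G_n$. Then $\{0\}$ and the members of the families $\Z_n^{(d)}/G_{n/d}$, taken over all divisors $d<n$ of $n$, are confusable sets with randomizer $\gamma$.
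\end{theorem}

\begin{example}
Take $n=20$, $G_{20}=\{1,9,11,19\}$, and $d=4$. The cosets of $G_5=\{1,4\}$ are $\{1,4\}$ and $\{2,3\}$, which scale to $\{4,16\}$ and $\{8,12\}$. Computing directly in $\Z_{20}$ gives the same two sets: $G_{20}\times4=\{4,16\}$ and $G_{20}\times 8=\{8,12\}$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
If $n=dm$, then $d\,(x\bmod m)=dx\bmod n$ for every integer $x$, as one sees by multiplying $x=km+r$, $0\le r<m$, by $d$. Therefore
\begin{equation}\label{eq:ring}
d\times(G_ma)=\{d\,(ha\bmod m):h\in G_n\}=\{h\,da\bmod n:h\in G_n\}
\end{equation}
is the orbit of $da$ under $G_n$. Every nonzero $s\in\Z_n$ has the form $da$, with $d=\gcd(s,n)<n$ and $a=s/d\in\Z_{n/d}^\times$. So the listed sets, including $\{0\}$, are exactly the orbits of $G_n$. Now apply Lemma~\ref{lemma:orbit}.
\end{proof}

\begin{remark}\label{rem:proj}
The equal multiplicities asserted by the projection lemma \cite[Lemma 1]{ZS} now come as a by-product. Let $n=dm$ with $m>1$, and take $s=d$ in Lemma~\ref{lemma:orbit}. The product $\gamma d \bmod n=d\,(\gamma\bmod m)$ is uniform over its range, so $\gamma\bmod m$ is uniform over $G_m$.
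\end{remark}

\subsection{Converse}
In their concluding discussion, Zhao and Sun note that closure under multiplication makes their lists for $\F_q$ and $\Z_n$ complete. We spell this out for general $R$. It is not needed for Theorems \ref{thm:scheme}--\ref{thm:ring}.

\begin{proposition}\label{prop:converse}
For any confusable sets and randomizer as in Definition~\ref{def:conf}, $\cS^*$ is a subgroup of $R^\times$ and the confusable sets are its orbits.
\end{proposition}

\begin{proof}
The block containing $s$ is the range of $\gamma s$, namely $\cS^*s$. Taking $s=1$ shows that $\cS^*$ is itself a block and contains $1$. Thus $\cS^*h=\cS^*$ for each $h\in\cS^*$. So $\cS^*$ is closed under multiplication, and $h'h=1$ for some $h'\in\cS^*$. Likewise $h''h'=1$ for some $h''\in\cS^*$. Then $h''=h''h'h=h$, so $h'$ is a two-sided inverse of $h$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:orbit}}\label{sec:orbit}
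Each $t\in R$ lies in $Gt$. If also $t\in Gs$, say $t=hs$, then $Gt=(Gh)s=Gs$. So the distinct orbits partition $R$.

The values of $\gamma s$ are the elements $hs$ with $h\in G$. For any such $h$, the product $h^{-1}\gamma$ is again uniform over $G$, so
\begin{equation}\label{eq:shift}
\Pr(\gamma s=hs)=\Pr(h^{-1}\gamma s=s)=\Pr(\gamma s=s).
\end{equation}
The right side does not depend on $h$. Hence $\gamma s$ is uniform over $Gs$. \qed

\section{Generalization}
The same proofs cover two extensions with almost no change.

\subsection{Optimized additive randomness}
In Theorem~\ref{thm:scheme}, let $A$ be an additive subgroup of $R$ that contains every possible value of $\gamma\tilde W_2$. Draw $z$ uniformly from $A$ instead of $R$, still independently of $\gamma$. Then $X_2\in A$, and for $x_2\in A$ equation (\ref{eq:law}) holds with $|A|$ in place of $|R|$. So $(X_1,X_2)$ is uniform over the pairs in $R\times A$ whose sum lies in $\cS$. The code stays correct and secure, and Bob sends only a symbol of $A$.

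\begin{example}
For $R=\Z_4$, $G=\{1,3\}$, and $\tilde W_2\in\{0,2\}$, we may take $A=\{0,2\}$. This gives the one-bit codeword for Bob that is verified by enumeration in \cite[Example 6]{ZS}.
\end{example}

\subsection{Other finite rings}
Matrix rings and polynomial rings are suggested in \cite{ZS} for further study. Theorem~\ref{thm:scheme}, Lemma~\ref{lemma:orbit}, and Proposition~\ref{prop:converse} apply as stated to matrix rings over $\F_q$ and to finite quotients of $\F_q[x]$.

\begin{example}
Let $R$ consist of the $k\times k$ matrices over $\F_q$, and let $G=R^\times$. By row reduction, two matrices lie in the same orbit exactly when they have the same row space. For inputs $W_1,W_2\in R$ and $\tilde W_i=W_i$, the code therefore reveals the row space of $W_1+W_2$ and nothing more. Masking by random invertible matrices is a familiar technique; see \cite{IK97,IK00}.
\end{example}

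\section{Discussion}
We have proved the structure theorems of Zhao and Sun for every finite field, every modulus $n\ge2$, and every subgroup of units, with the same explicit confusable sets. The proof for $\Z_n$ rests on two equations. Equation (\ref{eq:ring}) identifies the sets and involves no probability, while (\ref{eq:shift}) gives uniformity and involves no number theory. The second equation also serves the field case, which had its own computation in \cite{ZS}.

One could instead shorten the original proof by deducing its projection lemma from the first isomorphism theorem. That version would still partition $\Z_n$ by greatest common divisors, partition each $\Z_{n/d}^\times$ into cosets, count preimages through the kernel of reduction, and transfer the resulting distribution back to $\Z_n$. Here the partition and the uniformity both come from the fact that multiplying by an element of $G$ permutes $G$. Divisors appear only because the statement of Theorem~\ref{thm:ring} names its sets through them.

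We have not revisited the rate optimality and block coding results of \cite{ZS}. Nor does the orbit description settle the algorithmic question raised there, which is how to find a small ring and a feasible expanded function for a given $f$.

\begin{thebibliography}{99}
\bibitem{FKN} U. Feige, J. Kilian, and M. Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994, pp. 554--563.

\bibitem{IK97} Y. Ishai and E. Kushilevitz, ``Private simultaneous messages protocols with applications,'' in \emph{Proc. Israeli Symposium on Theory of Computing and Systems}, 1997.

\bibitem{ZS} Y. Zhao and H. Sun, ``Expand-and-randomize: An algebraic approach to secure computation,'' arXiv:2001.00539, 2020. Journal version in \emph{Entropy}, 2021.

\bibitem{DF} D. S. Dummit and R. M. Foote, \emph{Abstract Algebra}, 3rd ed. Wiley, 2004.

\bibitem{ADMP} N. Alamati, L. De Feo, H. Montgomery, and S. Patranabis, ``Cryptographic group actions and applications,'' in \emph{Proc. ASIACRYPT}, 2020.

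\bibitem{EP} S. Evdokimov and I. Ponomarenko, ``Normal cyclotomic schemes over a finite commutative ring,'' arXiv:math/0608469, 2006.

\bibitem{FGK} C. F. Fowler, S. R. Garcia, and G. Karaali, ``Ramanujan sums as supercharacters,'' arXiv:1201.1060, 2012.

\bibitem{SESN} K. Shinagawa, R. Eriguchi, S. Satake, and K. Nuida, ``Private simultaneous messages based on quadratic residues,'' arXiv:2209.01859, 2022.

\bibitem{ES} R. Eriguchi and K. Shinagawa, ``Single-shuffle full-open card-based secure computation protocols for any function,'' arXiv:2510.17308, 2025.

\bibitem{HE} K. Hiwatashi and R. Eriguchi, ``Ideal private simultaneous messages schemes and their applications,'' in \emph{Proc. ITCS}, LIPIcs vol. 362, Article 76, 2026.

\bibitem{IK00} Y. Ishai and E. Kushilevitz, ``Randomizing polynomials: A new representation with applications to round-efficient secure computation,'' in \emph{Proc. FOCS}, 2000.
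\end{thebibliography}

\end{document}
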